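\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbf R}
\newcommand{\CC}{\mathbf C}
\newcommand{\UU}{\mathbf U}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Stochastic Primal-Dual Coordinate Method with Global Guarantees for Cone Programs with Nonconvex Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhu and Zhao (2019) analyzed a randomized block coordinate augmented Lagrangian method for convex cone programs. We consider $N$ arbitrary compact blocks, possibly integer, coupled by a cone constraint in $\RR^m$. We replace the block minimization by a draw from the Boltzmann distribution of the augmented Lagrangian, and prove that the iterates themselves, with no averaging or rounding, are globally near-optimal. For any fixed $\delta>0$, after $\tilde O(N^{1+\delta}/\varepsilon)$ block updates, a randomly chosen iterate has expected constraint violation $O(m)$, independently of $N$. Its expected distance in objective value from the Lagrangian dual bound is $O(\varepsilon N+m)$. For $\varepsilon=m/N$ this is the accuracy of the Shapley--Folkman theorem. The proof combines a free-energy Lyapunov function with a new entropy contraction theorem for product measures under a quadratic penalty of rank $m$.
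\end{abstract}

\section{Introduction}
Coordinate methods based on the augmented Lagrangian suit large coupled problems, because an iteration touches only one block and one price vector. Their global theory requires convexity. Many applications of decomposition are not convex. In unit commitment, for example, a block is the on/off schedule of a power plant, and augmented Lagrangian decomposition has long been used there as a heuristic~\cite{Batut}. This paper asks whether such a method, run directly on the nonconvex blocks, can have a global guarantee.

We consider the problem
\begin{equation}\label{P}
\begin{array}{lll}
\mbox{(P):}&\min & J(u)=\sum_{i=1}^N J_i(u_i)\\
&\mbox{s.t.}&\Theta(u)=\sum_{i=1}^N\Phi_i(u_i)\in-\CC\\
&&u\in\UU=\UU_1\times\cdots\times\UU_N,
\end{array}
\end{equation}
where $\CC\subset\RR^m$ is a closed convex cone. This is the additive part of the problem of Zhu and Zhao~\cite{ZZ}, with no convexity assumed of $\UU_i$, $J_i$ or $\Phi_i$. We scale the data so that $|J_i|\le1$ and $\|\Phi_i\|\le1$. Thus $J$ and $\Theta$ are of order $N$.

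Problem (P) is NP-hard, and the natural benchmark comes from the Shapley--Folkman theorem~\cite{Starr,AE}. However large $N$ is, some point of $\UU$ has constraint violation $O(m)$ and exceeds the Lagrangian dual bound by $O(m)$. Prices alone do not produce such a point. If the blocks respond independently to a common price, the violation can be of order $\sqrt N$ at every price (Remark~\ref{rem:lower}).

\subsection{Related works}
For convex problems, the method of~\cite{ZZ} randomizes the auxiliary problem principle of Cohen and Zhu~\cite{CZ}. With penalty $\gamma$ and dual step $\gamma/(2N-1)$, its averaged iterates converge at rate $O(1/t)$. See~\cite{GXZ,ZZ20} for linear constraints. For nonconvex problems, the usual guarantee for methods of this family is convergence to stationary points~\cite{WYZ,ZZZ}.

Algorithms that reach Shapley--Folkman accuracy first solve a convex relaxation and then extract a point of $\UU$ from its solution~\cite{BLSP,UB}. The recent stochastic method of Dubois-Taine et al.~\cite{DT} also works with convex combinations of plans. Vujanic et al.~\cite{Vuj} read a solution off the optimal prices, under a uniqueness assumption that excludes identical blocks in general. The stochastic Frank--Wolfe method of Bonnans et al.~\cite{Bon} keeps one plan per block, but it needs a smooth cost in place of the constraint. With a quadratic penalty, its bound gives errors of order $\sqrt N$.

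The idea of updating multipliers while a Markov chain samples the primal variable is not new. It appears in constrained simulated annealing~\cite{Wah}, in wireless scheduling~\cite{JW} and in log-concave sampling~\cite{CKK}. For discrete problems, the obstacle is the mixing time of the chain. In our setting the penalty is an antiferromagnetic interaction whose eigenvalues can be of order $N$, far outside the spectral condition of~\cite{EKZ}. Negative eigenvalues have been handled by other samplers~\cite{KLR,AKV}. Mikulincer and Sohn~\cite{MS} treat single-site dynamics for Ising models with one negative outlier, by Gaussian approximation.

\subsection{Main contributions and outline of this paper}
We study a Stochastic Primal-Dual Coordinate method at positive Temperature (SPDCT). It stores one plan per block and one multiplier. Each iteration resamples one block and moves the multiplier along the constraint residual.

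Our main result, Theorem~\ref{thm:main}, states that for every $\delta,\varepsilon\in(0,1]$ a randomly chosen iterate $\hat u\in\UU$ satisfies
\[
\E\,\dist(\Theta(\hat u),-\CC)=O\Big(\frac m{\sqrt\delta}\Big),\qquad
\E|J(\hat u)-\psi^*|=O\Big(\varepsilon N+\frac m{\sigma\sqrt\delta}\Big).
\]
Here $\psi^*$ is the dual bound and $\sigma$ is a Slater constant. Apart from the dependence on $\sigma$, $\delta$ and a block dimension, the number of iterations is $\tilde O(N^{1+\delta}/\varepsilon)$. With $\delta$ of order $1/\log N$, the dual step is a constant multiple of the one in~\cite{ZZ}, and the count is $\tilde O(N/\varepsilon)$, as in the convex case. We know of no earlier global guarantee of this accuracy, in polynomially many iterations, for an augmented Lagrangian coordinate method on nonconvex blocks.

The main tool, Theorem~\ref{thm:mix}, is a nearly optimal entropy contraction for single-block sampling. It holds for a penalty of any rank $m$, for arbitrary block spaces and uniformly in the multiplier.

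Section~\ref{sec:pre} contains the assumptions and Theorem~\ref{thm:mix}. Section~\ref{sec:alg} presents SPDCT. Section~\ref{sec:conv} derives the descent inequalities, and Section~\ref{sec:rate} proves the main result. A covariance estimate is proved in the Appendix.

\section{Preliminaries}\label{sec:pre}
Norms are Euclidean, $\CC^*$ is the dual cone and $\Pi$ is the projection onto $\CC^*$. The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants. We write $\KL$ for relative entropy, and we use the variational inequality
\begin{equation}\label{DV}
\E_\lambda f\le\KL(\lambda\|\pi)+\log\E_\pi e^f .
\end{equation}

\subsection{Notations and assumptions}
\begin{assumption}\label{ass}
\begin{itemize}
\item[(i)] Each $\UU_i$ is a nonempty compact metric space. The maps $J_i$ and $\Phi_i$ are continuous, with $|J_i|\le1$ and $\|\Phi_i\|\le1$.
\item[(ii)] There is $\sigma\in(0,1]$ such that $\min_{u\in\UU}\ip p{\Theta(u)}\le-\sigma N\|p\|$ for all $p\in\CC^*$.
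\item[(iii)] We are given probability measures $\nu_i$ on $\UU_i$ and $d\ge1$ such that, for all $u_i\in\UU_i$ and $r\in(0,1/2]$,
\[
\nu_i\{u_i':\ |J_i(u_i')-J_i(u_i)|\le r,\ \|\Phi_i(u_i')-\Phi_i(u_i)\|\le r\}\ge r^d .
\]
\end{itemize}
\end{assumption}

Condition (ii) is a constraint qualification for the convexified problem. It says that $\mathrm{conv}\,\Theta(\UU)+\CC$ contains the ball of radius $\sigma N$ about the origin. For finite blocks, (iii) holds with uniform measures and $d=\max\{1,\max_i\log_2|\UU_i|\}$. For general blocks it can always be met with $d=O(m)$: give weight $2^{-j}$, $j\geq1$, to the uniform measure on a $2^{-j}$-net for the map $(J_i,\Phi_i)$.

Define
\[
\psi(p)=\min_{u\in\UU}\{J(u)+\ip p{\Theta(u)}\}\quad(p\in\RR^m),\qquad \psi^*=\max_{p\in\CC^*}\psi(p).
\]
Every feasible point of (P) has value at least $\psi^*$. By (ii), $\psi(p)\le N-\sigma N\|p\|$ on $\CC^*$, while $\psi(0)\ge-N$. Hence a maximizer $p^*$ exists and $\|p^*\|\le2/\sigma$. It follows that
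\begin{equation}\label{weak}
J(u)\ge\psi^*-\frac2\sigma\,\dist(\Theta(u),-\CC),\qquad u\in\UU .
\end{equation}

\subsection{Augmented Lagrangian and the smoothed dual function}
We give each block a slack variable $\xi_i\in\Xi=\{\xi\in\CC:\|\xi\|\le2\}$, and put
\[
x_i=(u_i,\xi_i),\qquad A_i(x_i)=\Phi_i(u_i)+\xi_i,\qquad a(x)=\sum_{i=1}^NA_i(x_i).
\]
Then $\|A_i\|\le3$ and $\dist(\Theta(u),-\CC)\le\|a(x)\|$. The augmented Lagrangian is
\[
L_\gamma(x,p)=J(u)+\ip p{a(x)}+\frac\gamma2\|a(x)\|^2 .
\]
From now on, $\nu_i$ denotes the product of the given measure with the uniform measure on $\Xi$ in its linear span. We write $\nu=\bigotimes_i\nu_i$ and $\bar d=d+\dim\CC$. For equality constraints there is no slack and $\bar d=d$.

Given $\varepsilon\in(0,1]$, define the temperature $T\in(0,1)$ by
\begin{equation}\label{T}
T\,\bar d\,\log\frac{10}{\sigma T}=\varepsilon .
\end{equation}
Then $T\le\varepsilon$ and $1/T\le(2\bar d/\varepsilon)\log(10\bar d/(\sigma\varepsilon))$. The smoothed dual function is
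\[
\psi_T(q)=-T\log\int e^{-(J+\ip qa)/T}\,d\nu .
\]

\begin{lemma}\label{lem:soft}
For all $q\in\RR^m$,
\[
\psi_T(q)\le\min\{\psi^*,\,N-\sigma N\|q\|\}+\tfrac12\varepsilon\sigma N\|q\|+2\varepsilon N .
\]
\end{lemma}
\begin{IEEEproof}
Minimize over the slacks and use that $\psi$ is $N$-Lipschitz. This gives
\begin{align*}
\min_x\{J+\ip qa\}&=\psi(q)-2N\dist(q,\CC^*)\\
&\le\psi(\Pi q)-N\dist(q,\CC^*)\le\min\{\psi^*,\,N-\sigma N\|q\|\}.
\end{align*}
Let $(u_i,\xi_i)$ be a minimizer for block $i$, and let $r=\sigma T/10$. The product of the set in Assumption~\ref{ass}(iii) with $\xi_i+r(\Xi-\xi_i)$ has measure at least $r^{\bar d}$. On it, $J_i+\ip q{A_i}$ exceeds its minimum by at most $r(1+5\|q\|)$. So $\psi_T(q)$ exceeds the displayed minimum by at most $Nr(1+5\|q\|)+NT\bar d\log(1/r)$. Now use~\eqref{T} and $T\le\varepsilon$.
\end{IEEEproof}

\subsection{The properties of penalized product measures}
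\begin{definition}
A \emph{penalized product of width $s$} is a probability measure
\[
\pi(dx)\propto\exp\Big(-\frac{\|a(x)-b\|^2}{2s^2}\Big)\mu(dx).
\]
Here $\mu$ is any product probability measure on any finite number of blocks, $a=\sum_iA_i(x_i)$ with $\|A_i\|\le3$, and $b\in\RR^m$.
\end{definition}

This class is closed under conditioning on a block. It is also closed under reweighting by a product of bounded positive functions of single blocks.

\begin{lemma}\label{lem:center}
Let $\mu^y\propto e^{-\ip ya}\mu$. There is $y\in\RR^m$ with $\E_{\mu^y}a=b+s^2y$. For this $y$,
\[
\pi\propto e^{-\|S\|^2/2s^2}\mu^y,\qquad\mbox{where } S=a-\E_{\mu^y}a .
\]
\end{lemma}
\begin{IEEEproof}
Take the minimizer of the strongly convex function $y\mapsto\log\E_\mu e^{-\ip y{a-b}}+s^2\|y\|^2/2$. Then expand $\|a-b\|^2=\|S+s^2y\|^2$.
\end{IEEEproof}

\begin{proposition}\label{prop:cov}
There is an absolute constant $C_0\ge5$ such that every penalized product with $s^2\ge C_0m$ satisfies:
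\begin{itemize}
\item[(i)] $\E_\pi\ip wS^2\le C_0s^2\|w\|^2$ for all $w\in\RR^m$;
\item[(ii)] $\Var_\pi\big(\sum_if_i(x_i)\big)\le(1+C_0m/s^2)\sum_i\E_\pi f_i^2$ for all bounded $f_i$.
\end{itemize}
\end{proposition}

The proof is in the Appendix. Statement (i) says that the penalty confines the sum, whatever the number of blocks. Statement (ii) says that it creates almost no positive correlation between blocks.

\begin{theorem}[Entropy contraction]\label{thm:mix}
Let $\delta\in(0,1]$, and let $\pi$ be a penalized product on $N$ blocks with $s^2\ge2C_0m/\delta$. Let $\mathcal P$ be the Markov kernel that resamples a uniformly chosen block from its conditional law under $\pi$. Then every probability measure $\lambda$ with bounded density with respect to $\pi$ satisfies
\begin{equation}\label{alpha}
\KL(\lambda\mathcal P\|\pi)\le(1-\alpha)\KL(\lambda\|\pi),\qquad\alpha=\frac1{eN^{1+\delta}} .
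\end{equation}
\end{theorem}
\begin{IEEEproof}
Step 1 adapts the entropic independence argument of Anari et al.~\cite{AJKPV}. Step 2 is an induction of the kind used, together with local limit theorems, for conservative particle systems~\cite{CCL,Cap}.

\emph{Step 1.} Put $\beta=1+\delta/2$ and $f_i=d\lambda_i/d\pi_i$, where subscripts denote marginals. For $t\in[0,1)$ let
\[
\ell(t)=\log\E_\pi\prod_i(1-t+tf_i)^{1/\beta},\qquad g_i=\frac{f_i-1}{1-t+tf_i}.
\]
Let $\pi^t$ be $\pi$ reweighted by the product in this formula. It is again a penalized product. We have $\ell(0)=\ell'(0)=0$, and Proposition~\ref{prop:cov}(ii) gives
\[
\ell''(t)=\beta^{-2}\Var_{\pi^t}\Big(\sum_ig_i\Big)-\beta^{-1}\sum_i\E_{\pi^t}g_i^2\le0 .
\]
Letting $t\to1$, we get $\E_\pi\prod_if_i^{1/\beta}\le1$. By~\eqref{DV},
\begin{equation}\label{EI}
\sum_i\KL(\lambda_i\|\pi_i)\le\beta\,\KL(\lambda\|\pi).
\end{equation}

\emph{Step 2.} Let $\mathcal D_i=\E_\lambda\KL(\lambda(\cdot|x_{-i})\|\pi(\cdot|x_{-i}))$. Let $c_N$ be the least constant with $\KL(\lambda\|\pi)\le c_N\sum_i\mathcal D_i$ for all such pairs on $N$ blocks, so that $c_1=1$. For each $i$, the chain rule gives
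\[
\KL(\lambda\|\pi)=\KL(\lambda_i\|\pi_i)+\E_\lambda\KL(\lambda(\cdot|x_i)\|\pi(\cdot|x_i))
\le\KL(\lambda_i\|\pi_i)+c_{N-1}\sum_{j\ne i}\mathcal D_j .
\]
Summing over $i$ and using~\eqref{EI}, we get $(N-\beta)c_N\le(N-1)c_{N-1}$. Hence
\[
c_N\le\prod_{k=1}^{N-1}\Big(1-\frac\delta{2k}\Big)^{-1}\le e^{\delta(1+\log N)}\le eN^\delta .
\]
Resampling block $i$ lowers the relative entropy by exactly $\mathcal D_i$. Convexity of $\KL$ now gives~\eqref{alpha}.
\end{IEEEproof}

\section{Stochastic primal-dual coordinate method}\label{sec:alg}
Fix $\delta,\varepsilon\in(0,1]$. With $T$ from~\eqref{T} and $\alpha$ from~\eqref{alpha}, choose
\begin{equation}\label{par}
s^2=\frac{2C_0m}\delta,\qquad\gamma=\frac T{s^2},\qquad\kappa=\frac\alpha{16C_0},\qquad\rho=\kappa\gamma,
\end{equation}
and any integer $n$ with
\begin{equation}\label{n}
\kappa n\ge\frac1{\sqrt\delta\,\sigma T}+\log N .
\end{equation}

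\noindent\rule{\linewidth}{1.2pt}\\
{\bf Stochastic Primal-Dual Coordinate Method at Positive Temperature (SPDCT)}\\[-1.5ex]
\rule{\linewidth}{0.4pt}\\
Draw $x^{-n}$ from $\nu$. Independently, draw $p^{-n}$ uniformly from $\{p:\|p\|\le T\}$.\\
{\bf for} $k=-n,\ldots,2n-1$ {\bf do}\\
\hspace*{1.5em}Pick $i$ uniformly from $\{1,\ldots,N\}$ and keep $x^{k+1}_{-i}=x^k_{-i}$.
\begin{align}
&\mbox{Draw }x_i^{k+1}\mbox{ from the law proportional to }e^{-L_\gamma((x_i,x^k_{-i}),p^k)/T}\nu_i(dx_i).\label{primal}\\
&\mbox{Set }p^{k+1}=p^k+\rho\,a(x^{k+1})\mbox{ if }k\ge0,\mbox{ and }p^{k+1}=p^k\mbox{ if }k<0.\label{dual}
\end{align}
{\bf end for}\\
Return $\hat u=u^k$ for an independent uniform index $k\in\{n+1,\ldots,2n\}$.\\[-1.5ex]
\rule{\linewidth}{1.2pt}

The law in~\eqref{primal} minimizes $\E L_\gamma+T\,\KL(\cdot\|\nu_i)$ over distributions on block $i$. In the language of~\cite{CZ}, it solves an auxiliary problem with an entropic core function.

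To implement it, put $q=p^k+\gamma\sum_{j\ne i}A_j(x_j^k)$. Draw $x_i$ from the law proportional to $e^{-(J_i+\ip q{A_i})/T}\nu_i$, under which $u_i$ and $\xi_i$ are independent. Accept it with probability $e^{-\|A_i(x_i)\|^2/2s^2}\ge1/2$, and otherwise repeat. Thus a block only needs to respond to a linear price. Drawing $u_i$ is easy for a finite list of plans, and for plans that are paths of a dynamic program with additive costs.

\section{Convergence analysis}\label{sec:conv}
Throughout this section, Assumption~\ref{ass} and~\eqref{par}--\eqref{n} hold. We use the scaled multiplier $z=p/T$ and the scaled step $\eta=\rho/T=\kappa/s^2$. Put
\[
H(x,z)=\frac{J(u)}T+\ip z{a(x)}+\frac{\|a(x)\|^2}{2s^2},\qquad
\Lambda(z)=\log\int e^{-H(x,z)}\nu(dx).
\]
Then $\pi_z=e^{-H(\cdot,z)-\Lambda(z)}\nu$ is a penalized product of width $s$. The primal step of SPDCT applies the kernel of Theorem~\ref{thm:mix} for $\pi_{z^k}$. Write $\bar a(z)=\E_{\pi_z}a$.

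\begin{lemma}\label{lem:Lambda}
\begin{itemize}
\item[(i)] $\nabla\Lambda=-\bar a$ and $0\preceq\nabla^2\Lambda\preceq C_0s^2I$.
\item[(ii)] $\E_\lambda\|a-\bar a(z)\|^2\le4C_0s^2(\KL(\lambda\|\pi_z)+m)$ for every law $\lambda$ and every $z$.
\item[(iii)] $\Lambda$ has a minimizer $z^*$, with $\|z^*\|\le11/(\sigma T)$ and $-T\Lambda(z^*)\le\psi^*+8\varepsilon N$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
(i) The Hessian is the covariance of $a$ under $\pi_z$. Apply Proposition~\ref{prop:cov}(i).

(ii) By (i), $\log\E_{\pi_z}e^{\ip w{a-\bar a(z)}}\le C_0s^2\|w\|^2/2$. Take $w=g/(\sqrt{2C_0}\,s)$ and average over a standard Gaussian vector $g$. This gives $\E_{\pi_z}\exp(\|a-\bar a(z)\|^2/(4C_0s^2))\le2^{m/2}$. Now use~\eqref{DV}.

(iii) Apply Lemma~\ref{lem:center} with $b=0$ and $\mu\propto e^{-J/T-\ip za}\nu$, and put $q=T(z+y)$. Then
\[
\Lambda(z)=-\frac{\psi_T(q)}T+\frac{s^2\|y\|^2}2+\log\E_{\mu^y}e^{-\|S\|^2/2s^2}.
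\]
By Jensen's inequality, the last term is at least $-9N/(2s^2)\ge-N$. With Lemma~\ref{lem:soft},
\begin{equation}\label{coer}
T\Lambda(z)\ge-\psi_T(q)-\varepsilon N\ge\tfrac12\sigma N\|q\|-4N .
\end{equation}
Since $\|y\|\le3N/s^2$, the function $\Lambda$ is coercive and has a minimizer $z^*$.

Take $z=z^*$. From $T\Lambda(z^*)\le T\Lambda(0)\le N$ we get $\|q\|\le10/\sigma$. Also $\bar a(z^*)=0$, so $s^2y=-\E_{\pi_{z^*}}S$. Proposition~\ref{prop:cov}(i) then gives $\|y\|\le\sqrt{C_0}/s\le1$, which proves the bound on $\|z^*\|$. The first inequality in~\eqref{coer} and Lemma~\ref{lem:soft} give the last claim.
\end{IEEEproof}

The multiplier is random and moves on the time scale on which the blocks mix. We therefore follow the joint law of $(x^k,z^k)$. For $0\le k\le2n$, let $h_k$ be the differential entropy of $z^k$, and let
\[
K_k=\E\,\KL\big(\mathrm{Law}(x^k|z^k)\,\|\,\pi_{z^k}\big),\qquad
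G_k=\E\Lambda(z^k)-\Lambda(z^*),\qquad R_k=\E\|z^k-z^*\|^2 .
\]
Also put $Y_k=\E\|a(x^{k+1})\|^2$. The joint law has a bounded density with respect to $\nu\otimes dz$, with bounded support, so all these quantities are finite. Our Lyapunov function is
\[
V_k=K_k+G_k-h_k .
\]
The sum $K_k+G_k$ is an entropic version of the primal gap plus dual gap used by Hong and Luo~\cite{HL}. The term $h_k$ accounts for the information about the blocks that passes into the multiplier.

\begin{lemma}[Global estimates]\label{lem:est}
We have $K_0\le1$ and $|h_j-h_k|\le Cm\kappa n$ for $0\le j,k\le2n$. Moreover, for $0\le k<2n$:
\begin{itemize}
\item[(i)] $\displaystyle V_{k+1}-V_k\le-\frac\alpha2K_k-\frac\eta4Y_k+\frac\alpha2m$;
\item[(ii)] $\displaystyle G_k+\frac{R_{k+1}-R_k}{2\eta}\le K_k+\frac\eta2Y_k$;
\item[(iii)] $\displaystyle \frac{\E J(u^{k+1})}T+\Lambda(z^*)+\frac{\E\|z^{k+1}\|^2-\E\|z^k\|^2}{2\eta}\le K_k+\frac\eta2Y_k$.
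\end{itemize}
\end{lemma}
\begin{IEEEproof}
\emph{The bound on $K_0$.} For $\|z\|\le1$ we have $\KL(\nu\|\pi_z)\le\max_xH-\min_xH\le9N^2/T$. The multiplier is frozen during the first $n$ steps, so Theorem~\ref{thm:mix} gives $K_0\le9N^2T^{-1}e^{-\alpha n}$. This is at most $1$, because $\alpha n\ge16(1/T+\log N)$.

\emph{The bound on $h_k$.} The vector $z^0$ is uniform on the unit ball, and $\|z^k\|\le1+3N\eta k\le1+2n$. Hence $h_k\le h_0+m\log(1+2n)$.

For the lower bound, let $\mathcal X$ be the whole sequence of chosen indices and block values. Let $\mathbb P_w$ be its law given $z^0=w$. Since $z^k-z^0$ is a function of $\mathcal X$,
\[
h_k\ge h(z^k|\mathcal X)=h(z^0|\mathcal X)=h_0-I(z^0;\mathcal X),
\]
where $I$ is mutual information. We bound it by the covering argument of~\cite{YB}.

Given the same past, the laws in~\eqref{primal} for the initial values $w$ and $w'$ differ by an exponential tilt by $\ip{w-w'}{A_i}$. This function has range at most $6\|w-w'\|$. Hoeffding's lemma and the chain rule give $\KL(\mathbb P_w\|\mathbb P_{w'})\le3n\cdot\frac92\|w-w'\|^2$. Take a $(3n)^{-1/2}$-net of the unit ball with at most $(1+2\sqrt{3n})^m$ points, and let $\mathbb Q$ be the uniform mixture of the laws $\mathbb P_{w'}$ over it. Then
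\[
I(z^0;\mathcal X)\le\E\,\KL(\mathbb P_{z^0}\|\mathbb Q)\le m\log(1+2\sqrt{3n})+\tfrac92 .
\]
Thus $|h_j-h_k|\le Cm\log(3n)$. Finally, $\log(3n)=\log(3\kappa n)+\log(1/\kappa)\le C\kappa n$ by~\eqref{n}.

\emph{(i)} Write $a=a(x^{k+1})$ and $\bar a=\bar a(z^k)$. Let $\lambda=\mathrm{Law}(x^{k+1}|z^k)$ and $K'_k=\E\,\KL(\lambda\|\pi_{z^k})$. Theorem~\ref{thm:mix}, applied conditionally on $z^k$, gives
\begin{equation}\label{contr}
K_k'\le(1-\alpha)K_k .
\end{equation}
If a pair $(x,z)$ has density $f$ with respect to $\nu\otimes dz$, then
\[
\E\,\KL(\mathrm{Law}(x|z)\|\pi_z)=\E\log f(x,z)+h(z)+\E H(x,z)+\E\Lambda(z).
\]
The dual update is the shear $(x,z)\mapsto(x,z+\eta a(x))$, which is a bijection preserving $\nu\otimes dz$. It leaves $\E\log f$ unchanged and raises $H$ by $\eta\|a\|^2$. Therefore
\[
K_{k+1}-K_k'=h_{k+1}-h_k+\eta Y_k+G_{k+1}-G_k .
\]
By Lemma~\ref{lem:Lambda}(i) and $C_0\kappa\le1/4$,
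\[
G_{k+1}-G_k\le-\eta\,\E\ip a{\bar a}+\frac\eta8Y_k .
\]
Combine these two relations with~\eqref{contr} and with $\|a\|^2-2\ip a{\bar a}\le-\frac12\|a\|^2+2\|a-\bar a\|^2$. We obtain
\[
V_{k+1}-V_k\le-\alpha K_k-\frac\eta4Y_k+2\eta\,\E\|a-\bar a\|^2 .
\]
By Lemma~\ref{lem:Lambda}(ii), the last term is at most $8C_0\kappa(K_k'+m)\le\frac\alpha2(K_k+m)$.

\emph{(ii)} By definition,
\begin{equation}\label{Kprime}
K_k'=\E\big[\KL(\lambda\|\nu)+H(x^{k+1},z^k)+\Lambda(z^k)\big].
\end{equation}
Subtracting $\E\,\KL(\lambda\|\pi_{z^*})\ge0$ gives $\E\ip{z^k-z^*}a+G_k\le K_k'\le K_k$. Now use $R_{k+1}-R_k=2\eta\,\E\ip{z^k-z^*}a+\eta^2Y_k$.

\emph{(iii)} In~\eqref{Kprime}, drop $\KL(\lambda\|\nu)$ and the penalty, and use $\Lambda(z^k)\ge\Lambda(z^*)$. This gives $\E J(u^{k+1})/T+\E\ip{z^k}a+\Lambda(z^*)\le K_k$. Then expand $\|z^k+\eta a\|^2$.
\end{IEEEproof}

\section{Convergence rate analysis}\label{sec:rate}
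\begin{theorem}[Expected feasibility and global suboptimality]\label{thm:main}
Let Assumption~\ref{ass} hold and let $\delta,\varepsilon\in(0,1]$. Run SPDCT with the parameters~\eqref{T}, \eqref{par} and~\eqref{n}. Then its output $\hat u\in\UU$ satisfies
\begin{itemize}
\item[(i)] $\displaystyle\big(\E\,\dist(\Theta(\hat u),-\CC)^2\big)^{1/2}\le\frac{Cm}{\sqrt\delta}$;
\item[(ii)] $\displaystyle\E|J(\hat u)-\psi^*|\le8\varepsilon N+\frac{Cm}{\sigma\sqrt\delta}$.
\end{itemize}
For the least admissible $n$, the number of iterations is
\[
3n=O\Big(N^{1+\delta}\Big(\frac{\bar d}{\sqrt\delta\,\sigma\varepsilon}\log\frac{10\bar d}{\sigma\varepsilon}+\log N\Big)\Big).
\]
\end{theorem}
\begin{IEEEproof}
Put $D=12/(\sigma T)$ and $M=m/(\sqrt\delta\,\sigma T)$. By~\eqref{par} and~\eqref{n},
\begin{equation}\label{M}
m\le M\le m\kappa n,\qquad\frac{D^2}{\eta n}=\frac{s^2D^2}{\kappa n}\le CM .
\end{equation}
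By Lemma~\ref{lem:Lambda}, $R_0\le D^2$ and $G_0\le C_0s^2D^2/2$.

Sum Lemma~\ref{lem:est}(i) from $j$ to $2n-1$. Using $K_{2n},G_{2n}\ge0$ and the bound on the entropies, we get
\begin{equation}\label{sum}
\sum_{k=j}^{2n-1}\Big(\frac\alpha2K_k+\frac\eta4Y_k\Big)\le K_j+G_j+Cm\kappa n .
\end{equation}
Take $j=0$ and divide by $\alpha n/4$. Since $\alpha\le1$ and $K_0\le1$, inequality~\eqref{M} yields
\begin{equation}\label{avgK}
\frac1n\sum_{k=0}^{2n-1}(K_k+\eta Y_k)\le CM .
\end{equation}
Summing Lemma~\ref{lem:est}(ii) over $0\le k<n$ then gives
\begin{equation}\label{avgG}
\frac1n\sum_{k=0}^{n-1}G_k+\frac{R_n}{2\eta n}\le CM .
\end{equation}

(i) By~\eqref{avgK} and~\eqref{avgG}, some index $0\le j<n$ has $K_j+G_j\le CM\le Cm\kappa n$. Apply~\eqref{sum} with this $j$:
\[
\frac1n\sum_{k=n}^{2n-1}Y_k\le\frac{Cm\kappa}\eta=Cms^2\le\frac{Cm^2}\delta .
\]
This proves (i), because $\dist(\Theta(u),-\CC)\le\|a(x)\|$.

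(ii) Average Lemma~\ref{lem:est}(iii) over $n\le k<2n$. Use $\E\|z^n\|^2\le2D^2+2R_n$ together with~\eqref{M}, \eqref{avgK} and~\eqref{avgG}. With Lemma~\ref{lem:Lambda}(iii), this gives
\[
\E J(\hat u)\le-T\Lambda(z^*)+CTM\le\psi^*+8\varepsilon N+\frac{Cm}{\sigma\sqrt\delta}.
\]
By~\eqref{weak}, $|J-\psi^*|\le J-\psi^*+(4/\sigma)\dist(\Theta,-\CC)$. Combining this with (i) proves (ii).

The iteration count follows from~\eqref{n} and the bound on $1/T$ after~\eqref{T}.
\end{IEEEproof}

For fixed $\delta$ and $\sigma$, and $N\ge m$, the choice $\varepsilon=m/N$ makes both errors $O(m)$. The choice $\delta=1/(1+\log N)$ gives a dual step of order $\gamma/N$ and a violation $O(m\sqrt{1+\log N})$.

\begin{remark}[High probability]
Let $\mathcal M(u)=J(u)+(4/\sigma)\dist(\Theta(u),-\CC)$. By~\eqref{weak}, $\mathcal M-\psi^*$ dominates both $|J-\psi^*|$ and $(2/\sigma)\dist(\Theta,-\CC)$. Run SPDCT independently $\lceil\log_2(1/\zeta)\rceil$ times and keep the output with the least $\mathcal M$. By Markov's inequality, with probability at least $1-\zeta$ it satisfies $\mathcal M-\psi^*\le16\varepsilon N+Cm/(\sigma\sqrt\delta)$.
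\end{remark}

\begin{remark}[Exact feasibility]
Suppose that $\CC$ contains the unit ball centered at a vector $v$. As in~\cite{Vuj}, tighten the constraint to $\Theta+tv\in-\CC$, here with $t=Cm/\sqrt\delta$. If $t\|v\|\le\sigma N/2$, then Assumption~\ref{ass} still holds after rescaling, with $\sigma/3$ in place of $\sigma$. The dual bound rises by at most $4t\|v\|/\sigma$. A point that violates the tightened constraint by at most $t$ is feasible for (P). For a large enough constant $C$, the output is therefore exactly feasible with probability at least $0.99$.
\end{remark}

\begin{remark}[Lower bounds]\label{rem:lower}
Take $\CC=\{0\}$ and $J=0$, with $N/m$ an odd integer. For each $j\le m$, let $N/m$ of the blocks have $\Phi_i(\UU_i)=\{e_j,-e_j\}$. Every point has $\|\Theta\|\ge\sqrt m$, so the violation cannot tend to zero.

Now suppose that the blocks are drawn independently and that identical blocks have the same law, as when they respond to a common price. If the signs in group $j$ have mean $b_j$, then
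\[
\E\|\Theta\|^2=\sum_{j=1}^m\Big(\frac{N^2}{m^2}b_j^2+\frac Nm(1-b_j^2)\Big)\ge N .
\]
The improvement from $\sqrt N$ to $O(m)$ in Theorem~\ref{thm:main} thus comes from the correlation that the penalty creates when blocks are updated one at a time.
\end{remark}

\begin{remark}[Limits of the result]
The bound $O(m)$ matches the classical Shapley--Folkman estimate, but not Starr's refinement $O(\sqrt m)$~\cite{Starr}. For a general mixed-integer block, sampling can be harder than optimizing, and we do not know whether a similar theorem holds at $T=0$. We also do not claim that the iteration count is optimal for (P). At $\varepsilon=m/N$ it is about $N^{2+\delta}$, whereas a cutting-plane method on the dual, followed by a reduction of the stored convex combinations, needs $\tilde O(Nm)$ block solves. Theorem~\ref{thm:main} shows that the coordinate iteration reaches this accuracy by itself.
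\end{remark}

\section*{Appendix}
\noindent\emph{Proof of Proposition~\ref{prop:cov}:}
By Lemma~\ref{lem:center}, we may assume that $\pi\propto e^{-\|S\|^2/2s^2}\mu$ with $S=\sum_jX_j$. Here the vectors $X_j=A_j-\E_\mu A_j$ are independent and centered under $\mu$. After dividing $X_j$ and $s$ by $6$, which changes only constants, we have $\|X_j\|\le1$. Put $\epsilon^2=m/s^2$. By the choice of $C_0$, we may take $\epsilon$ smaller than any fixed absolute constant.

In this proof, $\E$ is expectation under $\mu$, and
\[
\varphi_j(\theta)=\E e^{\ii\ip\theta{X_j}},\qquad\Sigma=\sum_j\E X_jX_j^\top,\qquad Q=s^2I+\Sigma .
\]
The Fourier transform of a Gaussian gives, for bounded $f$,
\begin{equation}\label{four}
\E_\pi f=\frac{\mathcal I[f]}{\mathcal I[1]},\qquad
\mathcal I[f]=\int_{\RR^m}e^{-s^2\|\theta\|^2/2}\,\E\big[fe^{\ii\ip\theta S}\big]\,d\theta .
\end{equation}
Let $\phi_j(x_j)$ be bounded real functions with $\E\phi_j=0$. Put $F=\sum_j\phi_j$, $v_j=\E\phi_j^2$ and $v=\sum_jv_j$.

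\emph{Step 1: the modulus at small frequencies.}
Let $\mathcal N=\{\|\theta\|\le r\}$, where $r$ is a small absolute constant. We have $|\varphi_j-1|\le\frac12\E\ip\theta{X_j}^2\le\frac12\|\theta\|^2$. On $\mathcal N$, for real $w$,
\begin{align*}
\partial_w^2\log\varphi_j&=-\frac{\E[\ip w{X_j}^2e^{\ii\ip\theta{X_j}}]}{\varphi_j}
+\frac{\big(\E[\ip w{X_j}(e^{\ii\ip\theta{X_j}}-1)]\big)^2}{\varphi_j^2}\\
&=-(1+O(r))\,\E\ip w{X_j}^2 .
\end{align*}
So on $\mathcal N$ we can write
\[
e^{-s^2\|\theta\|^2/2}\prod_j\varphi_j=e^{-W+\ii\chi},\qquad\tfrac12Q\preceq\nabla^2W\preceq2Q .
\]
Here $W$ is real and even with $W(0)=0$, and $\chi$ is real and odd.

Let $Z=\int_{\mathcal N}e^{-W}$, and let $P$ be the probability measure with density $e^{-W}/Z$ on $\mathcal N$. We have $W\le\theta^\top Q\theta$ and $\mathrm{tr}\,Q^{-1}\le\epsilon^2$. Markov's inequality for the Gaussian with covariance $Q^{-1}/2$ therefore gives
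\begin{equation}\label{Z}
Z\ge\tfrac12(\det Q)^{-1/2}.
\end{equation}

We use two inequalities of Brascamp and Lieb~\cite[Theorems 4.1 and 5.1]{BL}, which apply because $\mathcal N$ is convex and $\nabla^2W\succeq Q/2$. The first is
\begin{equation}\label{BL}
\Var_Pf\le2\,\E_P\big[\nabla f^\top Q^{-1}\nabla f\big].
\end{equation}
The second says that the centered absolute moments of a linear function under $P$, of any order at least one, are at most those under the Gaussian with covariance $2Q^{-1}$. Note that $P$ has mean zero.

Put $\tau_j=\E\ip\theta{X_j}^4$ and $\tau=\sum_j\tau_j$. We have $X_j^\top Q^{-1}X_j\le s^{-2}$ and $\sum_j\E X_j^\top Q^{-1}X_j\le m$. The moment bound and Minkowski's inequality give
\begin{equation}\label{mom}
\E_P\|\theta\|^2\le2\epsilon^2,\qquad
(\E_P\tau^2)^{1/2}\le C\sum_j\E(X_j^\top Q^{-1}X_j)^2\le C\epsilon^2 .
\end{equation}

\emph{Step 2: the phase at small frequencies.}
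On $\mathcal N$ let $b_j=\E[\phi_je^{\ii\ip\theta{X_j}}]/\varphi_j$. From $|e^{\ii t}-1-\ii t|\le t^2/2$ and $|\varphi_j-1|\le\frac12\sqrt{\tau_j}$ we get
\[
b_j=\ii\,\E[\phi_j\ip\theta{X_j}]+O(\sqrt{v_j\tau_j}),\qquad|b_j|\le C\sqrt{v_j}\,\|\theta\| .
\]
Put $c=\sum_j\E\phi_jX_j$ and $\ell=\ip c\theta$. By the Cauchy--Schwarz inequality, $\ip cw^2\le v\,w^\top\Sigma w$ for all $w$, and hence
\begin{equation}\label{bsum}
\sum_jb_j=\ii\ell+O(\sqrt{v\tau}),\qquad c^\top Q^{-1}c\le v .
\end{equation}
For the particular choice $\phi_j=\ip w{X_j}$, we have $\partial_w\chi=\mathrm{Re}\sum_jb_j$ and $v\le w^\top Qw$. Thus~\eqref{bsum} gives $\nabla\chi^\top Q^{-1}\nabla\chi\le C\tau$. As $\chi$ is odd, \eqref{BL} and~\eqref{mom} yield
\begin{equation}\label{chi}
\E_P\chi^2\le C\epsilon^2 .
\end{equation}
Return to general $\phi_j$, and apply~\eqref{BL} to $\ell\chi$. Since $\E_P\ell^4\le Cv^2$,
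\begin{equation}\label{lchi}
\E_P[\ell^2\chi^2]\le\E_P\ell^2\,\E_P\chi^2+C\,\E_P[v\chi^2+\ell^2\tau]\le Cv\epsilon^2 .
\end{equation}

\emph{Step 3: large frequencies.}
With $X_j'$ an independent copy of $X_j$, put
\[
\Gamma(\theta)=\sum_j\big(1-|\varphi_j(\theta)|^2\big)=\frac12\sum_j\E\big|1-e^{\ii\ip\theta{X_j-X_j'}}\big|^2 .
\]
We claim that
\begin{equation}\label{far}
\int_{\RR^m\setminus\mathcal N}(1+\|\theta\|^2)\,e^{-s^2\|\theta\|^2/2-\Gamma/4}\,d\theta\le s^{-2}Z .
\end{equation}
The function $\sqrt\Gamma$ is even and subadditive. Also $\Gamma(w)\ge\frac23w^\top\Sigma w$ for $\|w\|\le1$, because $1-\cos t\ge t^2/3$ for $|t|\le2$.

Tile $\RR^m$ by the closed lattice cubes of side $1/s$, which have diameter $\epsilon\le1$. Let $\theta_{\mathcal K}$ minimize $\Gamma$ on the cube $\mathcal K$. For $\theta\in\mathcal K$ and $w=\theta-\theta_{\mathcal K}$,
\[
\Gamma(\theta)\ge\tfrac14\Gamma(w)\ge\tfrac16w^\top\Sigma w\ge\tfrac16(w^\top Qw-m).
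\]
Hence $\int_{\mathcal K}e^{-\Gamma/4}\le C^m(\det Q)^{-1/2}$. Outside $\mathcal N$, and for $s^2\ge8$,
\[
(1+\|\theta\|^2)e^{-s^2\|\theta\|^2/2}\le e^{-s^2r^2/8}e^{-s^2\|\theta\|^2/4}.
\]
Finally, $\sum_{\mathcal K}\max_{\mathcal K}e^{-s^2\|\theta\|^2/4}=(2\sum_{l\ge0}e^{-l^2/4})^m\le5^m$. By~\eqref{Z}, the integral in~\eqref{far} is at most $C^me^{-s^2r^2/8}Z$. This proves~\eqref{far} for small $\epsilon$.

A product of all the $|\varphi_j|$, with at most two factors omitted, is at most $e^{1-\Gamma/2}$. Since $\E\phi_j=0$, we also have $|\E[\phi_je^{\ii\ip\theta{X_j}}]|^2\le v_j(1-|\varphi_j|^2)$. Expanding $F^2$ gives
\begin{equation}\label{farF}
\big|\E[F^2e^{\ii\ip\theta S}]\big|\le v(1+\Gamma)e^{1-\Gamma/2}\le Cv\,e^{-\Gamma/4}.
\end{equation}

\emph{Step 4: conclusion.}
The part of $\mathcal I[1]$ over $\mathcal N$ equals $Z\,\E_P\cos\chi$. By~\eqref{chi} and~\eqref{far},
\begin{equation}\label{I1}
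\mathcal I[1]=(1+O(\epsilon^2))Z .
\end{equation}

For (i), differentiate in the variable $S$ to get
\[
\ip wS^2e^{-\|S\|^2/2s^2}=(s^2\|w\|^2+s^4\partial_w^2)\,e^{-\|S\|^2/2s^2}.
\]
Under the Fourier integral, $\partial_w^2$ becomes $-\ip w\theta^2$. By~\eqref{BL}, \eqref{far} and~\eqref{I1},
\[
\E_\pi\ip wS^2\le s^2\|w\|^2+Cs^4\big(\E_P\ip w\theta^2+s^{-2}\|w\|^2\big)\le Cs^2\|w\|^2 .
\]

For (ii), the part of $\mathcal I[F^2]$ over $\mathcal N$ equals
\[
Z\,\E_P\,\mathrm{Re}\Big\{e^{\ii\chi}\Big(\sum_jb_j\Big)^2
+e^{\ii\chi}\sum_j\Big(\frac{\E[\phi_j^2e^{\ii\ip\theta{X_j}}]}{\varphi_j}-b_j^2\Big)\Big\}.
\]
The second term in braces has modulus at most $v(1+C\|\theta\|^2)$. For the first term, use $\mathrm{Re}(\omega^2)\le(\mathrm{Re}\,\omega)^2$ with $\omega=e^{\ii\chi/2}\sum_jb_j$. By~\eqref{bsum}, its real part is at most $C(\ell^2\chi^2+v\tau)$. Together with~\eqref{mom} and \eqref{lchi}--\eqref{I1}, this gives
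\begin{equation}\label{F2}
\E_\pi F^2\le(1+C\epsilon^2)\,v .
\end{equation}

It remains to compare the marginals of $\pi$ and $\mu$. By~\eqref{four} and~\eqref{far},
\[
\mathcal I[1]\,\frac{d\pi_j}{d\mu_j}(x_j)
=Z\,\E_P\,\mathrm{Re}\frac{e^{\ii(\chi+\ip\theta{X_j(x_j)})}}{\varphi_j}+O(s^{-2}Z).
\]
The real part here is at least $1-C(\chi^2+\|\theta\|^2)$. By~\eqref{mom}, \eqref{chi} and~\eqref{I1}, we get $d\pi_j/d\mu_j\ge1-C\epsilon^2$. Apply~\eqref{F2} to $\phi_j=f_j-\E f_j$:
\[
\Var_\pi\Big(\sum_jf_j\Big)\le\E_\pi F^2\le(1+C\epsilon^2)\sum_j\E f_j^2\le(1+C\epsilon^2)\sum_j\E_\pi f_j^2 .
\]
Taking $C_0$ large enough completes the proof. \hfill$\Box$

\begin{thebibliography}{99}
\bibitem{Batut} J. Batut and A. Renaud, ``Daily generation scheduling optimization with transmission constraints: a new class of algorithms,'' \emph{IEEE Trans. Power Syst.}, vol. 7, 1992.
\bibitem{ZZ} D. Zhu and L. Zhao, ``Stochastic primal-dual coordinate method with large step size for composite optimization with composite cone-constraints,'' arXiv:1905.01020, 2019.
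\bibitem{Starr} R. M. Starr, ``Quasi-equilibria in markets with non-convex preferences,'' \emph{Econometrica}, vol. 37, 1969.
\bibitem{AE} J.-P. Aubin and I. Ekeland, ``Estimates of the duality gap in nonconvex optimization,'' \emph{Math. Oper. Res.}, vol. 1, 1976.
\bibitem{CZ} G. Cohen and D. L. Zhu, ``Decomposition coordination methods in large scale optimization problems: the nondifferentiable case and the use of augmented Lagrangians,'' \emph{Advances in Large Scale Systems}, vol. 1, 1984.
\bibitem{GXZ} X. Gao, Y. Xu and S. Zhang, ``Randomized primal-dual proximal block coordinate updates,'' arXiv:1605.05969, 2016.
\bibitem{ZZ20} D. Zhu and L. Zhao, ``Linear convergence of randomized primal-dual coordinate method for large-scale linear constrained convex programming,'' \emph{Proc. ICML}, 2020.
\bibitem{WYZ} Y. Wang, W. Yin and J. Zeng, ``Global convergence of ADMM in nonconvex nonsmooth optimization,'' \emph{J. Sci. Comput.}, vol. 78, 2019.
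\bibitem{ZZZ} D. Zhu, L. Zhao and S. Zhang, ``A first-order primal-dual method for nonconvex constrained optimization based on the augmented Lagrangian,'' \emph{Math. Oper. Res.}, vol. 49, 2024.
\bibitem{BLSP} D. P. Bertsekas, G. S. Lauer, N. R. Sandell and T. A. Posbergh, ``Optimal short-term scheduling of large-scale power systems,'' \emph{IEEE Trans. Autom. Control}, vol. 28, 1983.
\bibitem{UB} M. Udell and S. Boyd, ``Bounding duality gap for separable problems with linear constraints,'' \emph{Comput. Optim. Appl.}, vol. 64, 2016.
\bibitem{DT} B. Dubois-Taine, L. Pfeiffer, N. Oudjane, A. Seguret and F. Bach, ``Two-stage stochastic algorithm for solving large-scale (non)-convex separable optimization problems under affine constraints,'' arXiv:2602.06637, 2026.
\bibitem{Vuj} R. Vujanic, P. Mohajerin Esfahani, P. J. Goulart, S. Mari\'ethoz and M. Morari, ``A decomposition method for large scale MILPs, with performance guarantees and a power system application,'' \emph{Automatica}, vol. 67, 2016.
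\bibitem{Bon} J. F. Bonnans, K. Liu, N. Oudjane, L. Pfeiffer and C. Wan, ``Large-scale nonconvex optimization: randomization, gap estimation, and numerical resolution,'' \emph{SIAM J. Optim.}, vol. 33, 2023.
\bibitem{Wah} B. W. Wah and T. Wang, ``Simulated annealing with asymptotic convergence for nonlinear constrained global optimization,'' \emph{Proc. Principles and Practice of Constraint Programming}, 1999.
\bibitem{JW} L. Jiang and J. Walrand, ``A distributed CSMA algorithm for throughput and utility maximization in wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol. 18, 2010.
\bibitem{CKK} L. F. O. Chamon, M. R. Karimi and A. Korba, ``Constrained sampling with primal-dual Langevin Monte Carlo,'' \emph{Proc. NeurIPS}, 2024.
\bibitem{EKZ} R. Eldan, F. Koehler and O. Zeitouni, ``A spectral condition for spectral gap: fast mixing in high-temperature Ising models,'' \emph{Probab. Theory Relat. Fields}, vol. 182, 2022.
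\bibitem{KLR} F. Koehler, H. Lee and A. Risteski, ``Sampling approximately low-rank Ising models: MCMC meets variational methods,'' \emph{Proc. COLT}, 2022.
\bibitem{AKV} N. Anari, F. Koehler and T.-D. Vuong, ``Trickle-down in localization schemes and applications,'' \emph{Proc. STOC}, 2024.
\bibitem{MS} D. Mikulincer and Y. Sohn, ``Fast mixing in Ising models with a negative spectral outlier via Gaussian approximation,'' preprint, 2025.
\bibitem{AJKPV} N. Anari, V. Jain, F. Koehler, H. T. Pham and T.-D. Vuong, ``Entropic independence: optimal mixing of down-up random walks,'' \emph{Proc. STOC}, 2022.
\bibitem{CCL} E. A. Carlen, M. C. Carvalho and M. Loss, ``Determination of the spectral gap for Kac's master equation and related stochastic evolution,'' \emph{Acta Math.}, vol. 191, 2003.
\bibitem{Cap} P. Caputo, ``Uniform Poincar\'e inequalities for unbounded conservative spin systems: the non-interacting case,'' \emph{Stochastic Process. Appl.}, vol. 106, 2003.
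\bibitem{HL} M. Hong and Z.-Q. Luo, ``On the linear convergence of the alternating direction method of multipliers,'' \emph{Math. Program.}, vol. 162, 2017.
\bibitem{YB} Y. Yang and A. Barron, ``Information-theoretic determination of minimax rates of convergence,'' \emph{Ann. Statist.}, vol. 27, 1999.
\bibitem{BL} H. J. Brascamp and E. H. Lieb, ``On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation,'' \emph{J. Funct. Anal.}, vol. 22, 1976.
\end{thebibliography}
\end{document}
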